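# Finitely Many Events Suffice for Performance-Barrier Backstepping Control of a Class of Reaction-Diffusion PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance-barrier triggering saves control updates by letting the Lyapunov function rise, provided it stays under a decaying exponential. We ask how many updates such a barrier requires when the backstepping gain is kept unchanged and only the event times are designed. For unstable reaction-diffusion PDEs with a stable target system, under a nondegeneracy assumption and one eigenvalue inequality, a bounded number of events suffices for the entire infinite horizon. The bound and the minimal dwell-time are independent of the initial condition. The assumptions hold for constant reaction coefficients outside a countable set, and in that case any final decay rate can be prescribed. Under disturbances of small size $\delta$ relative to the barrier, the same gain needs $O(1/\ln(1/\delta))$ events per unit time, which is the optimal order among all sample-and-hold controllers. For the same constant coefficients, a single state-independent schedule of zero density respects the barrier for all initial conditions. The general results are existence theorems and give no numerical bound on the number of events.

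## 1 Introduction

### 1.1 The state of the art

Event-triggered control is usually designed by emulation. A feedback law is found in continuous time, a trigger decides when it is re-evaluated, and the input is held in between. The purpose of the trigger is to use few updates.

For backstepping control of parabolic PDEs, fast sampling preserves stability [2], and triggers with a minimal dwell-time were given in [3, 4]. Ong and Cortés [5] proposed, for ODEs, to require only that the Lyapunov function stay under a prescribed curve, the *performance barrier*. Rathnayake, Diagne, Cortés and Krstic [1] brought this idea to reaction-diffusion PDEs. They prove that, from a common state, their trigger fires no earlier than one that enforces monotone decrease. In their simulations the average dwell-time rises from about 0.6 s to as much as 12.4 s.

Later work treats traffic flow [6], observer-based barriers for hyperbolic PDEs [7], and dynamic triggers for abstract linear systems [8]. The dwell-time guarantees in these papers bound the number of events up to time $t$ by a multiple of $t$. They leave open how many events the barrier actually requires.

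For ODEs with a fixed gain, Gleizer and Mazo [9] showed that triggering early can lengthen the average dwell-time, and they optimize it through finite abstractions. Long sampling periods are possible for heat equations if the feedback is redesigned for the period [10]. Finite-dimensional states can be nullified with time-varying output gains [11]. Event times can also carry information to a decoder [12]. In the problem studied here the gain is fixed and there is no decoder.

### 1.2 Contributions

We keep the plant, the control law and the barrier of [1], and replace the trigger. Under Assumptions 1 and 2 below (instability, a stable target, nondegeneracy, and an ordering of eigenvalues), we prove three results.

1. **Finitely many events (Theorem 1).** There is a number $J$ such that every initial condition can be kept under the barrier forever with at most $J$ events, separated by a uniform dwell-time.
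2. **Disturbances and clocks (Theorem 2).** With small disturbances of relative size $\delta$, and events restricted to a fine grid of period $\Delta$, the event rate is $O(1/\ln\frac1{\delta+\Delta})$. No sample-and-hold controller improves the order in $\delta$.
3. **No trigger at all (Theorem 3).** If the ordering holds for all eigenvalues, one fixed schedule of zero density respects the barrier for all initial conditions. A fixed schedule that makes the target norm monotone must have bounded dwell-times.

If the control values were free, removing finitely many modes with finitely many updates would be linear algebra. Here every value is dictated by the gain, so the event times must solve a nonlinear, global controllability problem.

The key observation is that an event is a rank-one reset. Averaging any exterior power of the dynamics over Poisson event times therefore gives exactly the same exterior power of a continuous-time loop with an actuator lag. A root-locus argument for that loop excludes invariant cones, and this yields controllability one mode at a time.

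Several ideas are borrowed. Invariant cones are a known obstruction to controllability of bilinear systems [13], and our treatment of them is of Perron–Frobenius type. Lemma 5 is in the spirit of universal nonsingular controls [14]. The averaging of neighboring exponents in Theorem 3 comes from Bochi and Viana [15] and Bochi and Morris [16]. Those works may perturb the matrices freely, whereas only the event times are available here.

### 1.3 Organization

Section 2 recalls the control law and states the assumptions. Section 3 proves controllability by event times and derives the three designs. Section 4 gives an explicit example, and Section 5 concludes.

### 1.4 Notation

We write $u[t]=u(\cdot,t)$ and use $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(0,1)$. The number of events in $[0,t]$ is $N(t)$. Constants $C$ do not depend on the initial condition.

For a vector $x$ and a functional $\ell$, the operator $x\otimes\ell$ maps $z$ to $(\ell z)x$. For an operator $X$ on a Hilbert space $H$, its compounds on the exterior power $\Lambda^rH$ are

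$$X^{(r)}(x_1\wedge\dots\wedge x_r)=Xx_1\wedge\dots\wedge Xx_r,$$
$$X^{[r]}(x_1\wedge\dots\wedge x_r)=\sum_i x_1\wedge\dots\wedge Xx_i\wedge\dots\wedge x_r .$$

The map $X\mapsto X^{[r]}$ preserves commutators. For compact $X$, the nonzero eigenvalues of $X^{(r)}$ are the products of $r$ nonzero eigenvalues of $X$ with distinct indices, counted with algebraic multiplicity.

## 2 Backstepping Control and Its Emulation

Consider, for $x\in(0,1)$,

$$u_t=\varepsilon u_{xx}+\lambda(x)u,\qquad \theta_1u_x(0,t)=-\theta_2u(0,t),\qquad u_x(1,t)+qu(1,t)=U(t). \tag{1}$$

Here $\varepsilon,q>0$, the function $\lambda\in C^2([0,1])$ is positive, $(\theta_1,\theta_2)$ is $(1,0)$ or $(0,1)$, and $u[0]\in L^2(0,1)$.

### 2.1 The control law

We use the following standard facts, recalled in [1, Section 2]. The kernel problem

$$K_{xx}-K_{yy}=\frac{\lambda(y)}{\varepsilon}K,\qquad \theta_1K_y(x,0)=-\theta_2K(x,0),\qquad K(x,x)=-\frac1{2\varepsilon}\int_0^x\lambda$$

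has a $C^3$ solution. The transformation $w(x,t)=u(x,t)-\int_0^xK(x,y)u(y,t)\,dy$ is boundedly invertible on $L^2(0,1)$. Put

$$\bar\lambda=\int_0^1\lambda,\qquad \wp=q-\frac{\bar\lambda}{2\varepsilon},\qquad k(y)=\wp K(1,y)+K_x(1,y).$$

Given event times $0=t_0<t_1<\cdots$, the emulated law is

$$U(t)=\langle k,u[t_j]\rangle,\qquad t_j\le t<t_{j+1}. \tag{2}$$

If there is a last event, its value is held forever. The solution is continuous in $L^2(0,1)$ and classical between events. With the holding error $d(t)=U(t)-\langle k,u[t]\rangle$, the target system is

$$w_t=\varepsilon w_{xx},\qquad \theta_1w_x(0,t)=-\theta_2w(0,t),\qquad w_x(1,t)+\wp w(1,t)=d(t). \tag{3}$$

### 2.2 The barrier and the assumptions

Let $\mu_1>\mu_2>\cdots$ be the eigenvalues of (1) with $U=0$, and let $\varphi_n$ be the normalized eigenfunctions. Let $\zeta_1>\zeta_2>\cdots$ be the eigenvalues of (3) with $d=0$.

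**Assumption 1.** We have $\wp>0$, $\mu_1>0$ and $k'(1)+qk(1)\ne0$. No $\mu_n$ equals zero or an eigenvalue $\zeta_m$.

The condition $\wp>0$ gives $\zeta_1<0$ and is weaker than Assumption 1 of [1]. The condition on $k$ says that the constant $\alpha_2$ of [1] is nonzero.

Fix $\sigma\in(0,|\zeta_1|)$. The performance barrier is

$$\|w[t]\|\le e^{-\sigma t}\|w[0]\|\qquad\text{for all }t\ge0. \tag{4}$$

The barrier of [1] guarantees $\|w[t]\|^2\le e^{-b^*t}(\|w[0]\|^2+c)$ with an offset $c>0$. Its parameters satisfy $b^*/2<\varepsilon/4<|\zeta_1|$. Thus $\sigma=b^*/2$ is allowed, and (4) is then the stronger requirement.

**Assumption 2.** For some integer $M$, we have $\mu_M<-\sigma$ and $\zeta_n<\mu_n$ for $n=1,\dots,M$.

If $M$ is the least index with $\mu_M<-\sigma$, then $\zeta_n<-\sigma\le\mu_n$ for $n<M$. Assumption 2 is then the single inequality $\zeta_M<\mu_M$.

**Lemma 1.** *Let $\wp>0$. Then $\zeta_n<\mu_n$ whenever*

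$$\min\lambda\ \ge\ \min\Big\{\varepsilon\pi^2n,\ \frac{n^2\pi^2}{n^2\pi^2+\wp^2}\,\bar\lambda\Big\}.$$

*For constant $\lambda$ this holds for every $n$, and $k'(1)+qk(1)<0$. For fixed $\varepsilon$ and $\wp$, Assumption 1 holds for all but countably many of the constants $\lambda$ with $\mu_1>0$.*

**Proof.** Let $\omega^2$ be the $n$-th eigenvalue of $-\partial_{xx}$ with Robin coefficient $a>0$ at $x=1$. As $a$ varies, $\omega$ stays in an open interval of length $\pi/2$ below $n\pi$. The eigenfunction $\cos\omega x$ or $\sin\omega x$ has squared norm greater than $1/2$, and its squared value at $x=1$ is $\omega^2/(\omega^2+a^2)$. The derivative $d(\omega^2)/da$ is the squared boundary value of the normalized eigenfunction, so

$$0<\frac{d(\omega^2)}{da}<\frac{2\omega^2}{\omega^2+a^2}.$$

The first claim follows from $\zeta_n=-\varepsilon\omega^2(\wp)$ and $\mu_n\ge\min\lambda-\varepsilon\omega^2(q)$.

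For constant $\lambda$, put $l=\lambda/\varepsilon$. Then $K=-l(\theta_1x+\theta_2y)I_1(Z)/Z$ with $Z^2=l(x^2-y^2)$. The expansion $I_1(Z)/Z=\frac12+\frac{Z^2}{16}+\frac{Z^4}{384}+\cdots$ gives $k(1)<0$ and

$$k'(1)+\frac l2k(1)=-\frac{l^2}8(\wp+1)-\frac{l^3}{24}-\theta_2\frac{\wp l}2<0.$$

Since $q>l/2$, we get $k'(1)+qk(1)<0$.

Finally, $d(\omega^2)/da<2$ shows that each $\mu_n$ is strictly increasing in $\lambda$ at fixed $\wp$. It therefore meets each of $0,\zeta_1,\zeta_2,\dots$ at most once. $\square$

## 3 Performance-Barrier Control by Event Times

Assumptions 1 and 2 are in force throughout this section.

### 3.1 Preliminaries

Sturm–Liouville theory gives $\mu_n\sim-\varepsilon\pi^2n^2$, $\mu_n-\mu_{n+1}\to\infty$, $\varphi_n(1)\neq0$ and $\varphi_n(1)^2\to2$. Set

$$x_n=\frac{\langle u,\varphi_n\rangle}{\varepsilon\varphi_n(1)},\qquad c_n=\varepsilon\varphi_n(1)\langle k,\varphi_n\rangle .$$

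Then $\dot x_n=\mu_nx_n+U$ and $\langle k,u\rangle=\sum c_nx_n$. The gain $k$ is $C^2$ and satisfies the boundary condition at $0$. Integration by parts gives

$$\mu_n\langle k,\varphi_n\rangle=-\varepsilon\big(k'(1)+qk(1)\big)\varphi_n(1)+o(1).$$

Hence $|c_n|\asymp n^{-2}$ for large $n$.

We treat the held input as one more mode. Let $p_1>p_2>\cdots$ list $\{0,\mu_1,\mu_2,\dots\}$, so that $p_1=\mu_1$ and $p_{M+1}=\mu_M$. Define coordinates $z_i$ and weights $\rho_i$ by

$$(z_i,\rho_i)=\begin{cases}\big(U+\mu_nx_n,\ -c_n/\mu_n\big)&\text{if }p_i=\mu_n,\\ \big(U,\ 1+\sum_nc_n/\mu_n\big)&\text{if }p_i=0.\end{cases}$$

Then $\sum\rho_i=1$ and $d=\rho z:=\sum\rho_iz_i$.

Let $\phi$ solve $\varepsilon\phi''+\lambda\phi=s\phi$ with $(\phi(0),\phi'(0))=(\theta_1,\theta_2)$. Its backstepping transform $\psi$ solves $\varepsilon\psi''=s\psi$ with the same initial data. The entire functions

$$\chi(s)=\phi'(1)+q\phi(1),\qquad \chi_w(s)=\psi'(1)+\wp\psi(1)=\chi(s)-\langle k,\phi\rangle$$

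have simple zeros, exactly at the $\mu_n$ and the $\zeta_n$ respectively. Green's formula gives $\langle\phi,\varphi_n\rangle=\varepsilon\varphi_n(1)\chi(s)/(s-\mu_n)$. Therefore

$$F(s):=\sum_i\frac{\rho_i}{s-p_i}=\frac1s\Big(1-\sum_n\frac{c_n}{s-\mu_n}\Big)=\frac{\chi_w(s)}{s\chi(s)}. \tag{5}$$

By Assumption 1 there is no cancellation in (5). Thus every $\rho_i$ is nonzero, and $|\rho_i|\asymp i^{-4}$.

Let $H$ be the real Hilbert space with norm $\|z\|^2=\sum|\rho_i|z_i^2$. The map $(u,U)\mapsto z$ is an isomorphism from $L^2(0,1)\times\mathbb R$ onto $H$. The vector $\mathbf 1=(1,1,\dots)$ lies in $H$, and $\rho$ is a bounded functional. Put

$$D=\operatorname{diag}(p_i),\qquad Q=\mathbf 1\otimes\rho,\qquad \Pi=I-Q.$$

The system (1), (2) becomes

$$\dot z=Dz\ \text{ between events},\qquad z\mapsto\Pi z\ \text{ at events}. \tag{6}$$

Let $e_i$ be the coordinate vectors, $E_r=\operatorname{span}(e_1,\dots,e_r)$, and $\pi_r$ the orthogonal projection onto $E_r$. Our goal is to reach $\pi_Mz=0$. From then on $U=0$, and the state decays like $e^{\mu_Mt}$ without further events.

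A *word* with $J\ge0$ events is an operator

$$g(\mathbf h)=e^{h_JD}\,\Pi\,e^{h_{J-1}D}\cdots\Pi\,e^{h_0D},\qquad \mathbf h\in(0,\infty)^{J+1}.$$

Its *duration* is $\sum h_j$. Products of words are words. We use four elementary facts.

- Words are compact and depend analytically on $\mathbf h$.
- Since $\Pi^2=\Pi$, a word with $J\ge1$ events is a norm limit of words with $J+1$ events.
- For $h>0$, both $\Pi e^{hD}$ and $\ell\mapsto\ell e^{hD}\Pi$ are injective. Indeed, $(e^{-p_ih})_i$ is not in $H$, and $(\rho_ie^{-p_ih})_i$ is not a bounded functional. Hence words and their compounds $g^{(r)}$ are injective.
- A series $\sum a_ie^{p_ih}$ that converges absolutely for $h>0$ and has a nonzero coefficient has at most countably many zeros.

Fix $\sigma'\in(\sigma,|\zeta_1|)$. The next lemma shows that fast sampling builds up a margin below the barrier.

**Lemma 2.** *There is $\tau_1>0$ such that $\|w[t_j+s]\|\le e^{-\sigma's}\|w[t_j]\|$ for $0\le s\le\min\{\tau_1,t_{j+1}-t_j\}$.*

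**Proof.** Since $\rho z(t_j)=0$, we have $d(t_j+s)=\rho(e^{sD}-I)z(t_j)$. Thus $|d(t_j+s)|\le o(1)\|w[t_j]\|$ as $s\to0$, uniformly in the state. From (3),

$$\tfrac12\tfrac{d}{dt}\|w\|^2=-\varepsilon\big(\|w_x\|^2+\wp\,w(1)^2\big)+\varepsilon w(1)d.$$

The first term is at most $-|\zeta_1|\|w\|^2$. For $\sigma''\in(\sigma',|\zeta_1|)$, Young's inequality therefore bounds the right side by $-\sigma''\|w\|^2+Cd^2$. Integration gives $\|w[t_j+s]\|^2\le(e^{-2\sigma''s}+o(s))\|w[t_j]\|^2$, and the claim follows. $\square$

### 3.2 Event times as control inputs

Lemmas 3 and 4 lead to Proposition 1, which says that minors of words of order at most $M$ take both signs. Lemma 5 and Proposition 2 turn these sign changes into steering.

**Lemma 3.** *Let $\xi\in\Lambda^rH$ and $\eta\in(\Lambda^rH)^*$ be nonzero. Some word $g$ of duration $1$ satisfies $\eta(g^{(r)}\xi)\ne0$.*

**Proof.** Suppose not, and complexify $H$. As a function of its event times, a word of duration $1$ is holomorphic on $0<\operatorname{Re}t_1<\dots<\operatorname{Re}t_J<1$ and strongly continuous on the closure. So $\eta(g^{(r)}\xi)$ also vanishes at $t_j=\frac12-is_j$, for all real $s_j$. There

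$$g=e^{D/2}(I-Q_{s_J})\cdots(I-Q_{s_1})e^{D/2},$$

where $Q_s=y_s\otimes\ell_s$, $y_s=e^{isD}\mathbf 1$ and $\ell_s=\rho e^{-isD}$. Because $Q_s$ has rank one,

$$(I-Q_s)^{(r)}=I-Q_s^{[r]}. \tag{7}$$

Let $V$ be the smallest closed subspace that contains $(e^{D/2})^{(r)}\xi$ and is invariant under all $Q_s^{[r]}$. It is nonzero, and it is annihilated by the nonzero functional $\eta(e^{D/2})^{(r)}$.

The bounded operators $X$ with $X^{[r]}V\subset V$ form a norm-closed Lie algebra $\mathfrak g$ containing every $Q_s$. Put $a=\ell_sy_t$ and $b=\ell_ty_s$. Using $\ell_sy_s=1$, we compute

$$[Q_s,Q_t]+[Q_s,[Q_s,Q_t]]=2a\,y_s\otimes\ell_t-2ab\,Q_s .$$

For small $|s-t|$ we have $a\neq0$, so $y_s\otimes\ell_t\in\mathfrak g$. The identity

$$[y_{s'}\otimes\ell_s,\ y_s\otimes\ell_t]=y_{s'}\otimes\ell_t-(\ell_ty_{s'})Q_s$$

extends this to all pairs of real parameters.

The $p_i$ are distinct and the $\rho_i$ are nonzero, so the $y_s$ and the $\ell_t$ span dense subspaces. Hence $\mathfrak g$ contains all matrix units $E_{ij}$. Products of the $E_{ii}^{[r]}$ extract a single basis vector $e_{i_1}\wedge\dots\wedge e_{i_r}$ from a nonzero element of $V$. The $E_{ij}^{[r]}$ then produce all other basis vectors. So $V$ is the whole space, a contradiction. $\square$

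For $\gamma>0$ let $D_\gamma=D-\gamma Q$. This operator generates the continuous-time loop with the actuator lag $\dot U=\gamma(\langle k,u\rangle-U)$.

It is a bounded perturbation of a self-adjoint operator whose spectral gaps tend to infinity. It therefore has infinitely many eigenvalues and generates a compact semigroup. By the Weinstein–Aronszajn formula [17, Chapter IV, §6], its eigenvalues are the zeros of $1+\gamma F$, with the same multiplicities. Equivalently, they are the zeros of $s\chi+\gamma\chi_w$. Order them as $s_1(\gamma),s_2(\gamma),\dots$ by decreasing real part.

**Lemma 4.** *For each $r\le M$ there is $\gamma>0$ with $\operatorname{Re}s_r(\gamma)=\operatorname{Re}s_{r+1}(\gamma)$.*

**Proof.** First note that

$$\zeta_n<p_{n+1}\qquad(n\le M). \tag{8}$$

Indeed, $p_{n+1}\ge0$ if $\mu_n>0$, and $p_{n+1}=\mu_n$ otherwise.

Since $\sum|c_n|<\infty$, formula (5) gives $1/F(s)=s+O(1)$ as $|s|\to\infty$ in any half-plane $\operatorname{Re}s\ge-a$. The roots of $1/F=-\gamma$ in that half-plane therefore stay in a bounded set independent of $\gamma$.

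Suppose the lemma fails, and call $s_1,\dots,s_r$ the *leading* roots. By Hurwitz's theorem they form a conjugation-symmetric multiset that depends continuously on $\gamma$. For small $\gamma$ they are real and close to $p_1,\dots,p_r$. For large $\gamma$ they are real and close to $\zeta_1,\dots,\zeta_r$.

*Case 1: $r=1$ or $\zeta_{r-1}>p_{r+1}$.* Count the real leading roots to the right of $p_{r+1}$. The parity of this count is constant, because $p_{r+1}$ is never a root and nonreal roots come in pairs. But the count is $r$ for small $\gamma$ and, by (8), $r-1$ for large $\gamma$. This is a contradiction.

*Case 2: $r\ge2$ and $\zeta_{r-1}<p_{r+1}$.* All zeros and poles of $F$ are real. On the closed upper half-plane with these points removed, let $\mathcal A$ be the continuous branch of $-\frac1\pi\arg F$ that vanishes on $(p_1,\infty)$. Extend it by $\mathcal A(\bar s)=\mathcal A(s)$. On the real axis,

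$$\mathcal A(s)=\#\{n:p_n>s\}-\#\{n:\zeta_n>s\}.$$

At a root, $F<0$, so $\mathcal A$ is an odd integer. Hence the number of leading roots with $\mathcal A=1$ does not depend on $\gamma$.

A real root near a pole or zero takes the odd one of the two adjacent values of $\mathcal A$. Let $\mathcal J=\{n\ge1:\zeta_n>p_{n+2}\}$. By (8):

- the roots near $p_1$ and $p_2$ have $\mathcal A=1$;
- for $3\le n\le r$, the root near $p_n$ has $\mathcal A=1$ exactly when $n-2\in\mathcal J$;
- for $n\le r$, the root near $\zeta_n$ has $\mathcal A=1$ exactly when $n\in\mathcal J$.

Comparing small and large $\gamma$ gives

$$2+\#(\mathcal J\cap[1,r-2])=\#(\mathcal J\cap[1,r]).$$

This forces $r-1\in\mathcal J$, contrary to the definition of Case 2. $\square$

**Proposition 1.** *Let $1\le r\le M$, and let $\xi\in\Lambda^rH$ and $\eta\in(\Lambda^rH)^*$ be nonzero. For every sufficiently large $J$, the function $\mathbf h\mapsto\eta(g(\mathbf h)^{(r)}\xi)$ takes both signs on $(0,\infty)^{J+1}$.*

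**Proof.** We may replace $\eta$ by $-\eta$, and we may add events by approximation. So it suffices to refute the hypothesis that $\eta(g^{(r)}\xi)\ge0$ for all words with at least one event.

*Step 1: an invariant cone.* Let $\mathcal C$ be the closed convex cone generated by these vectors $g^{(r)}\xi$, and let $\mathcal C^*$ be its dual cone. The cone $\mathcal C$ is nonzero and invariant under all words. By Lemma 3 its span is dense.

The subspace $\mathcal C\cap-\mathcal C$ is invariant and annihilated by $\eta$, so it is zero by Lemma 3. In particular, $\mathcal C^*$ separates points.

*Step 2: averaging over Poisson event times.* Take $\gamma$ from Lemma 4, and let $T=(e^{D_\gamma})^{(r)}$. By (7), $-\gamma Q^{[r]}=\gamma(\Pi^{(r)}-I)$. The perturbation series for the semigroup therefore reads

$$T=e^{-\gamma}\sum_{J\ge0}\gamma^J\int_{0<t_1<\dots<t_J<1}g^{(r)}\,dt_1\cdots dt_J ,$$

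where $g$ has duration $1$ and events at $t_1,\dots,t_J$. Hence $T\mathcal C\subset\mathcal C$, and Lemma 3 gives

$$\eta'(T\xi')>0\qquad\text{for all nonzero }\xi'\in\mathcal C,\ \eta'\in\mathcal C^*. \tag{9}$$

*Step 3: the dominant spectrum.* Rescale the compact operator $T$ to have spectral radius $1$. Let $\mathcal P$ be the spectral projection for its eigenvalues of modulus $1$, and let $\mathcal E$ be its real range. By the choice of $\gamma$, $\dim\mathcal E\ge2$.

Write $T|_{\mathcal E}=S(I+Z_0)$, with $S$ semisimple, $Z_0$ nilpotent and $SZ_0=Z_0S$. Choose $n_i\to\infty$ with $S^{n_i}\to I$. Let $m\ge0$ be the largest integer with $Z_0^m\ne0$. Then

$$T^{n_i}\Big/\binom{n_i}{m}\longrightarrow Z:=Z_0^m\mathcal P ,$$

so $Z$ preserves $\mathcal C$. By Step 1 there are $\xi'\in\mathcal C$ and $\eta'\in\mathcal C^*$ with $Z\xi'\ne0$ and $\eta'Z\neq0$. Now (9) gives $ZTZ\ne0$. Since $Z$ commutes with $T$, this forces $m=0$.

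Thus $\mathcal P=\lim T^{n_i}$ and $(T|_{\mathcal E})^{-1}\mathcal P=\lim T^{n_i-1}$ both preserve $\mathcal C$. The cone $\mathcal C\cap\mathcal E=\mathcal P\mathcal C$ is closed, contains no line and spans $\mathcal E$. As $\dim\mathcal E\ge2$, it has a nonzero boundary point $\xi_0$, and a nonzero supporting functional $\eta_0$ with $\eta_0(\xi_0)=0$. The pair $\xi'=(T|_{\mathcal E})^{-1}\xi_0$, $\eta'=\eta_0\mathcal P$ contradicts (9). $\square$

A sign change produces a word with a vanishing minor. We also need the event times to retain first-order influence on the state at that word.

**Lemma 5.** *For $1\le r\le M$ there are a nonzero $v\in E_r$ and a word $g(\mathbf h^*)$ such that $\pi_rg(\mathbf h^*)v=0$, and the map $\mathbf h\mapsto\pi_{r+1}g(\mathbf h)v\in E_{r+1}$ has surjective derivative at $\mathbf h^*$.*

**Proof.** Write $\det_rX=\det(\pi_rX|_{E_r})$.

*Step 1: a path that reverses orientation.* Proposition 1 gives $\mathbf h^\pm$ of equal length with $\pm\det_rg(\mathbf h^\pm)>0$. Consider the analytic family of words

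$$\Gamma(s)=e^{s^2D}\,g\Big(\frac{1+\tanh s}{2}\,\mathbf h^++\frac{1-\tanh s}{2}\,\mathbf h^-\Big),\qquad s\in\mathbb R .$$

With $\xi=e_1\wedge\dots\wedge e_r$, we have

$$e^{-s^2(p_1+\dots+p_r)}\,\Gamma(s)^{(r)}\xi\longrightarrow\big({\det}_r\,g(\mathbf h^\pm)\big)\,\xi\qquad(s\to\pm\infty).$$

So for any bounded $B$ with $\det_rB\ne0$, the function $\det_r(B\Gamma(s))$ has opposite signs at $s=\pm s_*$ when $s_*$ is large.

*Step 2: a generic suffix.* Let $B=g(h_0,\dots,h_n)$, with $n\ge3r+1$ large enough for Proposition 1. Split it at its $j$-th event as $B=B_j^+\Pi B_j^-$. The series $\vartheta=\sum\rho_ip_i$ converges absolutely. Define

$$\alpha_j=\rho(D-\vartheta)B_j^-\in H^*,\qquad v_j=\pi_{r+1}B_j^+\mathbf 1\in E_{r+1}.$$

We claim that almost every $(h_0,\dots,h_n)$ has the following properties.

1. $\det_rB\ne0$.
2. Any $r+1$ of the vectors $v_j$ are linearly independent.
3. For every $s$ and every nonzero $y\in\Gamma(s)E_r$, fewer than $2r$ of the numbers $\alpha_2(y),\dots,\alpha_n(y)$ vanish.

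Property 1 follows from Proposition 1 and analyticity.

For property 2, note that $v_j$ depends only on $h_j,\dots,h_n$. Fix $h_{j+1},\dots,h_n$ and a nonzero functional $\ell$ on $E_{r+1}$. Then $\ell v_j=\ell'e^{h_jD}\mathbf 1$ with $\ell'\ne0$, by the injectivity noted in Section 3.1. This vanishes for at most countably many $h_j$. Given $r+1$ indices, work backwards and take $\ell$ to annihilate the selected later vectors. Fubini's theorem gives independence almost everywhere.

For property 3, let $j\geq2$, and fix $y\ne0$ and $h_0,\dots,h_{j-2}$. The vector $x=\Pi B_{j-1}^-y$ is nonzero and satisfies $\rho x=0$, so it has at least two nonzero coordinates. Hence

$$\alpha_j(y)=\sum_i\rho_i(p_i-\vartheta)\,x_i\,e^{p_ih_{j-1}}$$

vanishes for at most countably many $h_{j-1}$. Apply this successively to common kernels. It shows that any $r$ selected functionals are almost always independent on a fixed $r$-dimensional subspace, whatever the earlier durations.

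Now select $2r$ indices. The first $r$ functionals are almost always independent on $\Gamma(0)E_r$. By analyticity they are then independent on $\Gamma(s)E_r$ for all $s$ outside a countable set. For almost every choice of the later durations, the last $r$ functionals are independent on each of the countably many exceptional subspaces. The set of bad $\mathbf h$ is $\sigma$-compact, so Fubini's theorem applies and proves property 3.

Fix $B$ with these properties, and fix $s_*$ as in Step 1. By properties 2 and 3, the vectors $\alpha_j(y)v_j$ span $E_{r+1}$ for every $y$ in the compact set

$$\mathcal Y_0=\{\Gamma(s)v:\ |s|\le s_*,\ v\in E_r,\ \|v\|=1\}.$$

*Step 3: doubling the events.* Let $B_\kappa$ be obtained from $B$ by adding an event a short time $\kappa$ after each existing one. Then $B_\kappa\to B$ in norm as $\kappa\to0$.

Start from $y$. Let $z^-$ be the state just before the $j$-th original event, and let

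$$z=e^{\kappa D}z^--(\rho z^-)e^{\kappa D}\mathbf 1$$

be the state just before the added one. Move this added event while keeping all other event times and the end time fixed. The derivative of the state at the end of the following hold is

$$(\rho z)\,De^{(h_j-\kappa)D}\mathbf 1-(\rho Dz)\,e^{(h_j-\kappa)D}\mathbf 1 .$$

As $\kappa\to0$, the state $z^-$ tends to $B_j^-y$ in the graph norm of $D$, because it follows a hold whose length stays bounded below. Also $\rho De^{\kappa D}\mathbf 1\to\vartheta$. Hence $\rho z\to0$ and $\rho Dz\to\alpha_j(y)$, uniformly on $\mathcal Y_0$.

The corresponding derivative of $\pi_{r+1}B_\kappa y$ therefore tends uniformly to $-\alpha_j(y)v_j$. For small $\kappa$ these derivatives span $E_{r+1}$ for all $y\in\mathcal Y_0$, and $\det_r(B_\kappa\Gamma(s))$ still changes sign on $[-s_*,s_*]$. Choose a zero $s_0$, set $g(\mathbf h^*)=B_\kappa\Gamma(s_0)$, and take a unit vector $v\in E_r$ with $\pi_rg(\mathbf h^*)v=0$. $\square$

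**Proposition 2 (Uniform steering).** *There are $J_0,\tau_0,T_0,C_0>0$ with the following property. For every $z(0)\in H$, one can place at most $J_0$ events in $[\tau_0,T_0-\tau_0]$, at least $\tau_0$ apart, so that $\pi_Mz(T_0)=0$. With no later events,*

$$\|z(t)\|\le C_0e^{\mu_Mt}\|z(0)\|\qquad(t\ge0). \tag{10}$$

**Proof.** *Step 1: one initial state.* Fix $y\ne0$, and let $\mathcal R$ be the set of nonzero multiples of the vectors $gy$, with $g$ a word. We show by induction that $E_r\subset\overline{\mathcal R}$ for $r\le M+1$.

By Lemma 3, some $gy$ has nonzero first coordinate. Then $e^{t(D-p_1)}gy$ tends to a nonzero multiple of $e_1$. This settles $r=1$.

Suppose $E_r\subset\overline{\mathcal R}$ with $r\le M$, and take $v,\mathbf h^*$ from Lemma 5. Choose $v'\in\mathcal R$ close to $v$. The implicit function theorem gives $\mathbf h'$ such that

$$\pi_rg(\mathbf h')v'=0,\quad\text{and } \mathbf h\mapsto\pi_{r+1}g(\mathbf h)v'\text{ has surjective derivative at }\mathbf h'. \tag{11}$$

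Consequently, for some bounded set $\mathcal R_0\subset\mathcal R$, the projection $\pi_{r+1}\mathcal R_0$ contains a neighborhood of a point $ae_{r+1}$. Moving this point slightly, we may assume $a\ne0$.

Let $x\in E_{r+1}$ have last coordinate $a$. Then $e^{t(p_{r+1}-D)}x\to ae_{r+1}$ as $t\to\infty$. For large $t$ this vector equals $\pi_{r+1}y_t$ with $y_t\in\mathcal R_0$. Hence

$$e^{t(D-p_{r+1})}y_t=x+O\big(e^{t(p_{r+2}-p_{r+1})}\big)\longrightarrow x .$$

The multiples of such $x$ are dense in $E_{r+1}$, which completes the induction.

Now use (11) with $r=M$. It gives a word with $\pi_Mg(\mathbf h)y=0$ at which $\mathbf h\mapsto\pi_Mg(\mathbf h)y$ has surjective derivative. By the implicit function theorem, all states near $y$ can be steered to $\ker\pi_M$ with the same number of events and with $\mathbf h$ in a fixed compact set.

*Step 2: reduction to a compact set of states.* We use the following theorem of Fattorini and Russell [18]. Let $0<\nu_1<\nu_2<\cdots$ be uniformly separated, with $\sum1/\nu_i<\infty$. Then the functions $e^{-\nu_it}$ have a biorthogonal family in $L^2(0,1)$ whose norms are $O(e^{c\nu_i})$ for every $c>0$.

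Let $z=z(0)\neq0$, the case $z=0$ being trivial. Put $m=\max_{1\le t\le2}|\rho e^{tD}z|$, and let $t_*$ be a maximizer. The cited theorem, with $\nu_i=p_1+1-p_i$, gives $|\rho_iz_i|e^{p_i}\le Ce^{|p_i|}m$. Since $|\rho_i|\asymp i^{-4}$, it follows that $m>0$ and $\|e^{3D}z\|\le Cm$.

Let $c_0=\min_{2\le t\le3}\|e^{tD}\mathbf 1\|>0$. If $\|e^{4D}z\|\ge c_0m/2$, place no event in $(0,4]$. Otherwise place one at $t_*$, so that

$$z(4)=e^{4D}z\mp m\,e^{(4-t_*)D}\mathbf 1 .$$

In both cases $z(4)/m$ lies in the fixed set

$$\mathcal Y=\{e^Dx:\ \|x\|\le C,\ \|e^Dx\|\ge c_0/2\}.$$

This set is compact and does not contain $0$.

*Step 3: uniform constants.* Cover $\mathcal Y$ by finitely many neighborhoods from Step 1. By linearity, this gives $J_0$, $\tau_0$ and $T_0$. On $[0,T_0]$ we have $\|z(t)\|\le\|\Pi\|^{J_0}e^{p_1T_0}\|z(0)\|$. Afterwards only the exponents $p_i\le p_{M+1}=\mu_M$ are present. This proves (10). $\square$

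### 3.3 Triggering designs

#### 3.3.1 Finitely many events

The design has two phases.

1. Sample with period $\tau_1$ up to a fixed time $T_1=n_1\tau_1$.
2. From the state at $T_1$, select the events of Proposition 2. Execute them and stop.

This rule is self-triggered, since all remaining event times are known at $T_1$.

**Theorem 1 (Results with finitely many events).** *Consider (1), (2) under Assumptions 1 and 2. There are $n_1,J,\tau,C>0$ such that, for every $u[0]\in L^2(0,1)$, the above design has the following properties.*

- ***R1.*** *There are at most $J$ events in $[0,\infty)$, and they are at least $\tau$ apart.*
- ***R2.*** *The barrier (4) holds for all $t\ge0$.*
- ***R3.*** *The last control value is zero, and $\|u[t]\|\le Ce^{\mu_Mt}\|u[0]\|$ for all $t\geq0$.*

*If $\lambda$ is constant, Assumption 1 suffices, and $M$ can be taken arbitrarily large.*

**Proof.** By Lemma 2, $\|w[t]\|\le e^{-\sigma't}\|w[0]\|$ on $[0,T_1]$. Just after the event at $T_1$, the norms $\|z\|$ and $\|w\|$ are equivalent. So (10) gives

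$$\|w[t]\|\le C_1e^{\mu_M(t-T_1)}e^{-\sigma'T_1}\|w[0]\|\qquad(t\ge T_1),$$

with $C_1$ independent of $n_1$. Choose $n_1$ so that $C_1e^{-(\sigma'-\sigma)T_1}\le1$. Since $\mu_M<-\sigma$, R2 and the estimate in R3 follow.

The input $U$ is one of the first $M$ coordinates of $z$, so its last value is zero. R1 holds with $J=n_1+1+J_0$ and $\tau=\min\{\tau_0,\tau_1\}$. The final statement follows from Lemma 1. $\square$

**Remark 1.** Not every stabilizing gain allows finitely many events. Suppose $\mu_1>0>\mu_1+\mu_2$. Replace $k$ by a gain with $c_n=0$ for $n\ge3$ and

$$c_2=-c_1>\frac{|\mu_1\mu_2|}{\mu_1-\mu_2}.$$

This gain is stabilizing in continuous time. Over a hold of length $h$, the transition matrix of $(x_1,x_2)$ has determinant

$$e^{(\mu_1+\mu_2)h}\Big(1+c_2\int_0^h(e^{-\mu_2s}-e^{-\mu_1s})\,ds\Big)>0 .$$

Convergence after a last event requires $U=0$ and $x_1=0$ at that event, hence also $x_2=0$. So every trigger needs infinitely many events unless $x_1(0)=x_2(0)=0$.

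#### 3.3.2 Disturbances and a periodic clock

Exact termination relies on an exact model and exact event times. We now add a disturbance $f(x,t)$ to the right side of the PDE in (1). For a known $R>0$, assume

$$\|w[0]\|\le R,\qquad \|f[t]\|\le\delta Re^{-\sigma t}. \tag{12}$$

The barrier becomes $\|w[t]\|\le Re^{-\sigma t}$. Events must be integer multiples of a clock period $\Delta$, with $\Delta=0$ meaning no restriction.

**Theorem 2 (Results under disturbances).** *Under Assumptions 1 and 2, there are $\delta_0,\tau,C>0$ such that the following hold whenever $0<\delta+\Delta\le\delta_0$.*

- ***R1.*** *A self-triggered rule for the law (2) keeps the barrier for all data satisfying (12). Its events are at least $\tau$ apart, and*
$$N(t)\le C\Big(1+\frac{t}{\ln\frac1{\delta+\Delta}}\Big).$$
- ***R2.*** *Let $\delta>0$. For any causal sample-and-hold controller that keeps the barrier for all data satisfying (12), some admissible $f$ makes every dwell-time at most $\mu_1^{-1}\ln(C/\delta)$.*

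**Proof.** Put $X(t)=e^{\sigma t}\|w[t]\|/R$. The rule repeats a cycle of three phases. Each cycle starts with an event at which $X\le1$.

*Phase 1.* Sample with a period in $[\tau_1/2,\tau_1]$ that is allowed by the clock. Lemma 2 and superposition give, on each hold,

$$X(t_j+s)\le e^{-(\sigma'-\sigma)s}X(t_j)+C\delta\big(1-e^{-(\sigma'-\sigma)s}\big).$$

Fix a small constant $\kappa>0$. If $\delta$ is small enough, $X$ stays at most $1$ and falls below $\kappa$ after a bounded number of events.

*Phase 2.* Execute the events of Proposition 2, rounded to the clock. During this phase $X\le C(\kappa+\delta)$. Words are Lipschitz in $\mathbf h$ on compact sets. So at the end $T$ of the phase, the state differs from the unrounded, undisturbed one by at most $C(\delta+\Delta)Re^{-\sigma T}$.

*Phase 3.* Hold the input. By (10),

$$X(T+s)\le C\kappa+C(\delta+\Delta)e^{(\mu_1+\sigma)s}.$$

Choose $\kappa$ with $C\kappa\le\frac12$. Then $X\le1$ for a time $\big(\ln\frac1{\delta+\Delta}-C\big)/(\mu_1+\sigma)$. Start the next cycle at the last allowed instant of this interval. Each cycle has a bounded number of events, which proves R1.

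For R2, let $u_1=\langle u,\varphi_1\rangle$ and $y=u_1+\varepsilon\varphi_1(1)U/\mu_1$. During a hold, $\dot y=\mu_1y+\langle f,\varphi_1\rangle$. After each event apply $f=\pm\delta Re^{-\sigma t}\varphi_1$, with the sign of $y(t_j)$, or either sign if $y(t_j)=0$. Then

$$|u_1(t_j+s)-u_1(t_j)|\ge\delta Re^{-\sigma t_j}\,\frac{e^{\mu_1s}-1}{\mu_1+\sigma}.$$

The barrier bounds the left side by $CRe^{-\sigma t_j}$. Hence $s\le\mu_1^{-1}\ln(C/\delta)$. $\square$

#### 3.3.3 Schedules that do not depend on the state

We return to the undisturbed plant and fix all event times in advance.

**Theorem 3 (Results under a fixed schedule).** *Let Assumption 1 hold, and let $\zeta_n<\mu_n$ for all $n$, as is the case for constant $\lambda$.*

- ***R1.*** *For every $\bar h>0$, there is an eventually periodic schedule with average dwell-time greater than $\bar h$ under which (4) holds for all $u[0]$.*
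- ***R2.*** *There is a schedule with $N(t)/t\to0$ under which (4) holds for all $u[0]$. It has finitely many events in each bounded interval; no uniform minimal dwell-time is asserted.*
- ***R3.*** *There is $h_{\max}<\infty$ such that any schedule making $\|w[t]\|$ nonincreasing for all $u[0]$ has all dwell-times at most $h_{\max}$.*

**Proof.** Proposition 1 now applies for every $r$. Call a word *sparse* if it has at least one event and its duration exceeds $\bar h$ times its number of events.

For a word $P$ of duration $T$, list the eigenvalues as $|a_1|\ge|a_2|\ge\cdots$, adding zeros if necessary. Put

$$L_r(P)=T^{-1}\ln|a_1\cdots a_r|,\qquad L_0=0 .$$

Call $(b_1,\dots,b_n)\in\mathbb R^n$ *attainable* if some sparse word has $L_i<b_i$ for all $i\le n$, and set $b_0=0$. We claim that attainability is preserved when one entry $b_r$, $1\le r<n$, is replaced by $\frac12(b_{r-1}+b_{r+1})$.

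Let $P$ be a witness. If $|a_r|=|a_{r+1}|$, then $L_r=\frac12(L_{r-1}+L_{r+1})$, and $P$ is still a witness. Otherwise $a=a_1\cdots a_r$ is a simple, real, dominant eigenvalue of $P^{(r)}$. Thus

$$(P^m)^{(r)}=a^m\,\xi\otimes\eta+Y^m,$$

where $Y$ has spectral radius $|a\,a_{r+1}/a_r|$. By Proposition 1 and the intermediate value theorem, some word $g$ has $\eta(g^{(r)}\xi)=0$. For $P_m=P^mgP^m$ the term of order $a^{2m}$ then cancels, and $\|P_m^{(r)}\|\le C|a|^m\|Y^m\|$. Gelfand's formula gives

$$\limsup_{m\to\infty}L_r(P_m)\le\tfrac12\big(L_{r-1}(P)+L_{r+1}(P)\big),\qquad \limsup_{m\to\infty}L_i(P_m)\le L_i(P)$$

for every $i$. The word $P_m$ is sparse for large $m$, which proves the claim.

Any sparse word is compact, so $L_n/n\to-\infty$. Hence some attainable vector has $b_n<-n\sigma'$. Applying the replacements cyclically is the Gauss–Seidel iteration for the discrete Laplace equation, which converges to $b_r=rb_n/n$. After finitely many steps $b_1<-\sigma'$.

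We obtain a sparse word $P$ whose periodic repetition gives $\|z(t)\|\le C_Pe^{-\sigma't}\|z(0)\|$. Precede it by fast sampling, as in Theorem 1, to absorb $C_P$. This proves R1.

For R2, take such words $P_i$ with $\bar h=i$. After the fast sampling, repeat $P_1$, then $P_2$, and so on. Switch from $P_i$ to $P_{i+1}$ at a time $T_i$ so late that two conditions hold.

- The margin gained from $\sigma'>\sigma$ absorbs $C_{P_{i+1}}$.
- The events used so far, together with those of one copy of $P_{i+1}$, number at most $2T_i/i$.

Then (4) holds, and $N(t)\le2t/i$ on $[T_i,T_{i+1}]$.

For R3, let $A$ be the generator of (1) with $U=0$. A hold of length $h$ acts on $u$ by $\Phi(h)=e^{hA}+b_h\otimes\langle k,\cdot\rangle$, for some $b_h\in L^2(0,1)$. Since $k'(1)+qk(1)\neq0$, the gain $k$ is not in the range of $e^{hA}$. So $\Phi(h)^*$ is injective, and the states $u[t_j]$ reached from all initial conditions are dense.

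Monotonicity for all $u[0]$ therefore implies $\|\Phi(s)\|\le C$ for $s<t_{j+1}-t_j$. On the other hand, a profile orthogonal to $k$ but not to $\varphi_1$ shows that $\|\Phi(s)\|\ge ce^{\mu_1s}$ with $c>0$. This bounds the dwell-times. $\square$

## 4 An Explicit Example

For weak constant reaction, terminating event times can be found from one scalar equation. The next result concerns convergence only and does not assert the barrier.

**Proposition 3.** *Let $\lambda\le3\pi^2\varepsilon/4$ be constant, with $\wp>0$ and $\mu_1>0$. Then Assumption 1 holds. For every $u[0]$ there is a schedule of at most five events, counting $t_0$, after which $U=0$ and $\|u[t]\|=O(e^{\mu_2t})$.*

**Proof.** The gaps $\zeta_n-\zeta_{n+1}$ exceed $3\pi^2\varepsilon/4$, and $\mu_{n+1}<\lambda+\zeta_{n+1}$. Together with Lemma 1, this gives

$$\mu_1>0>\zeta_1>\mu_2>\zeta_2>\cdots$$

and Assumption 1. By (5), $\rho_i<0$ for all $i\ge2$, so $\rho_1>1$. Hence all $c_n$ are negative and $|c_1|>\mu_1$. Define the bounded increasing function

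$$S(t)=\sum_{n\ge2}\frac{c_n}{\mu_n}\big(1-e^{\mu_nt}\big).$$

Suppose first that an event occurs with $x_1=1$ and $x_n=0$ for $n\ge2$. After a hold of length $h$ we have $x_1=-Y(h)$, where

$$Y(h)=\frac{(|c_1|-\mu_1)e^{\mu_1h}-|c_1|}{\mu_1}.$$

Let $h_*>0$ be the zero of $Y$. An event at $h>h_*$ sets the input to $U_1=|c_1|\big(Y(h)+S(h)\big)$. The mode $x_1$ returns to zero after the further time

$$h'=\frac1{\mu_1}\ln\frac{U_1}{U_1-\mu_1Y(h)} .$$

An event at that moment sets the input to

$$\Psi(h)=|c_1|\,S(h+h')-(|c_1|+U_1)\,S(h').$$

As $h\downarrow h_*$, we have $h'\to0$ and $\Psi\to|c_1|S(h_*)>0$. As $h\to\infty$, we have $h'\to h_*$ and $\Psi\to-\infty$. At a zero of $\Psi$, these three events leave $x_1=0$ and $U=0$. The sign change persists for nearby starting profiles, and by linearity for their multiples.

For general $u[0]\ne0$, one event at a time when $d\ne0$ makes $z_1\ne0$, if this is not already so. After a long hold the profile is as close in direction to $\pm\varphi_1$ as we wish. The three events above then finish the schedule. $\square$

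The example of [1] has $\varepsilon=0.1$, $\lambda=0.25$, $q=2$ and $\theta_1=1$. Thus $\wp=0.75$, and

$$\mu_1\approx0.134,\qquad \zeta_1\approx-0.060,\qquad \mu_2\approx-1.08,\qquad \zeta_2\approx-1.13 .$$

Its barrier corresponds to $\sigma\approx0.019$. Proposition 3 and all three theorems apply. In particular, Theorem 1 with $M=2$ keeps that barrier with finitely many events, after which the state decays at a rate of about $1.08$.

## 5 Conclusions

Under Assumptions 1 and 2, an exponential performance barrier for an unstable reaction-diffusion PDE can be met with a bounded total number of evaluations of the unchanged backstepping law. A positive event rate is forced by disturbances, and the fixed gain attains its optimal order. When the eigenvalue ordering holds at every index, state-independent schedules can respect the barrier with zero event density, while monotone decrease requires a positive density.

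The constants $J$ and $\tau$ come from compactness, and we have not estimated them. We also do not know whether the inequality $\zeta_M<\mu_M$ can be dropped for backstepping gains with spatially varying reaction.
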